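# THE LANDY–SZALAY ESTIMATOR IS ASYMPTOTICALLY EFFICIENT UNDER SHORT-RANGE CLUSTERING OF ANY STRENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Landy–Szalay estimator of the two-point correlation function (2PCF) is usually regarded as optimal only when clustering is weak. We show that, with an infinitely dense random catalog, it is asymptotically efficient among all estimators of the binned 2PCF, however strong the clustering. The process is assumed stationary and isotropic, with bounded product densities and rapidly decaying dependence. The window must have a small boundary layer, and the variance must be nondegenerate. In a window of volume $n$, the separation may be comparable to the diameter, and the bin volume may lie anywhere between $n^{-1+c}$ and $n^{1-c}$. At a fixed separation, and under a curvature bound, a boxcar version with the best bandwidth is within 16% of the minimax root mean squared error. Uniform sampling matters: if two fields are thinned at different rates and the 2PCF is not identically zero, triple counts improve on pair counts with optimal separation-dependent weights, in distant bins of fixed width.

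**Key words and phrases:** Bandwidth selection, Landy–Szalay estimator, local asymptotic normality, semiparametric efficiency, spatial point patterns, two-point correlation function.

## 1. Introduction

A galaxy survey or a forest census yields a single point pattern, often at great expense. Its clustering is commonly summarized by the two-point correlation function (2PCF), which is estimated by counting pairs of points in distance bins. In astronomy the counts are nearly always combined as proposed by Landy and Szalay (1993).

Jang and Loh (2017) chose the bandwidth of this estimator by minimizing its asymptotic mean squared error (AMSE). That identifies the best member of one family, but not the best accuracy that the data allow. The Landy–Szalay estimator was designed for patterns close to Poisson. In a strongly clustered pattern, triples and larger groups might carry more information about the 2PCF. Jang and Loh also raise the possibility that individual edge corrections are more effective than the average correction that this estimator uses.

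We show that, for uniformly sampled processes with short-range dependence, no such refinement helps to first order. Under conditions (C1)–(C3) below, the Landy–Szalay estimator attains the local asymptotic minimax bound, including its constant. The conditions cover Thomas and Matérn cluster processes and standard log-Gaussian Cox and determinantal models. They allow shrinking bins, fixed bins, and bins at distances comparable to the size of the survey.

Section 1.1 gives notation and Section 1.2 reviews earlier work. Section 2 finds the limit distribution of the estimator, and Section 3 proves its efficiency. Section 4 applies the result to bandwidth selection. Section 5 shows that pair counts lose their optimality when the sampling rate differs between two fields. Section 6 concludes.

### 1.1. Second-order properties and the Landy–Szalay estimator

Let $N$ be a stationary and isotropic simple point process in $\mathbb R^d$, $d\ge2$, with law $P$, intensity $\lambda>0$, and product densities $\rho^{(k)}$. The pair correlation function is $g=\rho^{(2)}/\lambda^2$, and the 2PCF is $\xi=g-1$. We observe $N$ in a window $W$ of volume $n\to\infty$.

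A bin is described by a radial function $\phi$, which may depend on $n$, with $0\le\phi\le1$ and $\phi(0)=0$. The boxcar bin is $\phi(u)=1\{r-h\le|u|\le r+h\}$. Put

$$v=\int\phi,\qquad v_-=\min(1,v),\qquad v_+=\max(1,v),\qquad RR=\iint_{W^2}\phi(x-y)\,dx\,dy .$$

With $\hat\lambda=N(W)/n$ and an infinitely dense random catalog, the estimator $(DD-2DR+RR)/RR$ is

$$\hat\xi=\frac1{RR}\iint_{W^2}\phi(x-y)\Big\{\frac{N(dx)}{\hat\lambda}-dx\Big\}\Big\{\frac{N(dy)}{\hat\lambda}-dy\Big\}.$$

It estimates the binned 2PCF

$$\bar\xi(P)=\frac1{RR}\iint_{W^2}\phi(x-y)\,\xi(x-y)\,dx\,dy .$$

Let $\gamma_k$ be the $k$th cumulant measure of $N$, diagonal parts included, and let $\|\gamma_k\|$ be its total variation on $[0,1]^d\times\mathbb R^{d(k-1)}$. Finiteness of these norms is Brillinger mixing. We compare two laws by

$$\Delta_k(Q,P)=\sum_{j\le k}\|\gamma_j^Q-\gamma_j^P\| .$$

A process is *$L$-dependent* if its restrictions to sets more than $L$ apart are independent. We write $a\lesssim b$ for $a\le n^{o(1)}b$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$.

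### 1.2. Optimality in 2PCF estimation

Landy and Szalay (1993) showed that their estimator has essentially Poisson variance in the absence of clustering. Stein (1993) proved an asymptotic optimality property of a related estimator of the $K$ function, also at the Poisson process. Under Gaussian approximations, Feldman, Kaiser and Peacock (1994) derived optimal weights, and Dodelson, Hui and Jaffe (1997) studied likelihood methods.

For clustered patterns, Bernstein (1994) approximated the variance, and Kerscher, Szapudi and Szalay (2000) compared estimators numerically. Vargas-Magaña et al. (2013) observed that the Landy–Szalay estimator misses the Poisson limit in clustered simulations, and looked for a better one. Mastrilli (2025) proved a minimax lower bound for the pair correlation function. It determines a rate, and so does not separate estimators that share that rate. We know of no earlier exact bound over all estimators at a general clustered process.

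Efficiency of empirical averages of local functions is known for lattice Gibbs fields; see Greenwood and Wefelmeyer (1999). Here there is no Gibbs structure, and the statistic need not be local. The main task is to construct stationary, isotropic alternatives whose score is the Landy–Szalay statistic. Our central limit theorem uses the standard method of cumulants, as in Heinrich and Klein (2014). Section 4 uses the hardest one-dimensional subproblem, as in Donoho and Liu (1991) and Fan (1993).

## 2. Limit Distribution of the Estimator

Let $\delta(dx)=N(dx)/\lambda-dx$, and define

$$T=\iint_{W^2}\phi(x-y)\,\delta(dx)\delta(dy),\qquad m=\frac{\mathsf E\,T}{n},\qquad Z=T-nm-2m\,\delta(W).$$

The last term of $Z$ accounts for estimating $\lambda$. Put $s^2=\mathsf{Var}_P(Z)$ and $\sigma=s/RR$. We assume the following, for some constants $c,C>0$.

**(C1)** For every large $L$ there is a stationary, isotropic, $L$-dependent process $P^L$. Its product densities of each order are bounded uniformly in $L$. For every $q$, the total variation distance between $P$ and $P^L$ on a ball of radius $D\ge1$ is at most $C_qD^dL^{-q}$.

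**(C2)** $W$ lies in a ball of radius $Cn^{1/d}$, and the set of points within distance $n^c$ of its boundary has volume $o(n)$.

**(C3)** $\phi(u)=0$ for $|u|>Cn^{1/d}$, $\;n^{-1+c}\le v\le n^{1-c}$, and $s^2\ge cnv$.

Condition (C1) does not limit the strength of clustering. It holds in the following cases.

- *Finitely dependent processes with bounded product densities*, such as the Matérn cluster and hard-core processes.
- *Neyman–Scott processes* whose displacement density is bounded, and whose displacements and cluster sizes have all moments. Delete offspring farther than $L/2$ from their parent. This includes the Thomas process.
- *Log-Gaussian Cox processes* with covariance $\kappa*\kappa$, where $\kappa$ is radial and $\int_{|x|>L}\kappa^2$ decays faster than every power. Replace $\kappa$ by $\kappa_L=\kappa1\{|x|\le L/2\}$ and keep the same white noise. This includes exponential, Matérn and Gaussian covariances.
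- *Determinantal processes* with kernel $\kappa*\kappa$, where $\kappa$ is a radial Schwartz function and the spectrum is bounded away from one. With $e=\kappa-\kappa_L$ and $\alpha=\|e\|_1+\|e\|_2$, use the kernel $(1-\alpha)\kappa_L*\kappa_L$. Both kernels are dominated as operators by $\kappa*\kappa+e*e/\alpha$. Each process can therefore be coupled inside a third (Goldman (2010)) whose intensity is larger by $O(\alpha)$.

The variance condition in (C3) is mild. For a Cox process, conditioning on the intensity gives $s^2\ge2\lambda^{-2}\iint_{W^2}\phi^2g$. So it holds for boxcar bins if $g$ is bounded below, $W$ is a dilate of a fixed convex body, and $r+h$ is at most a fixed fraction, less than one, of the diameter.

Under (C1), $P$ inherits the bounds on the product densities. Moreover, for all $k$ and $q$,

$$\|\gamma_k^P\,1\{\text{diameter}>D\}\|=O(D^{-q}),\qquad \Delta_k(P^L,P)=O(L^{-q}).\tag{2.1}$$

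To see this, take $k$ unit cubes whose union has diameter $D$. By the Cauchy–Schwarz inequality, the moment measures of $P$ and $P^L$ on their product differ by $O\{(D^dL^{-q})^{1/2}\}$ in total variation. Hence so do the cumulant measures. The cumulant measure of $P^L$ vanishes at diameters above $kL$. Taking $L$ proportional to $D$ and summing over cubes gives the first bound. Splitting at diameter $kL$ gives the second.

Call a sequence $Q_n$ of stationary isotropic laws *local* if $\Delta_k(Q_n,P)=o(v_-)$ for every $k$. Under $Q_n$, we define $\delta$, $m$ and $Z$ using $Q_n$. Since the 2PCF of $P$ is bounded and integrable, $|m|\le Cv_-$.

**Lemma 1.** *Assume (C1) and (C3). Let $Y=\iint f\,d\delta\,d\delta+\int e\,d\delta$, where $|f(x,y)|\le\phi(x-y)1_A(x)$ and $|e|\le Cv_-1_A$. Along a local sequence,*

$$\mathsf{Var}(Y)\le C|A|v,\qquad |\mathrm{cum}_j(Y)|\lesssim|A|\,v_-v_+^{\,j-1}\quad(j\ge3).$$

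*The bounds also hold when all functions and measures in the expansion below are replaced by their absolute values.*

*Proof.* By the formula of Leonov and Shiryaev (1959), $\mathrm{cum}_j(Y)$ is a finite sum of integrals, each with $j$ factors $f$ or $e$. The arguments are partitioned into $b$ classes of size at least two, which the factors $f$ connect. Each class is integrated against a cumulant measure. In particular, $b\le j$.

If $b\ge2$, choose a spanning tree of the classes, rooted at an argument in $A$. Bound the other factors by constants and integrate from the leaves. This gives $C|A|v^{b-1}$, which suffices.

If $b=1$, the integral is at most $C|A|$, with a further factor $v_-$ if $e$ occurs. It remains to treat $v<1$ with no factor $e$. Replacing $Q_n$ by $P$ costs $o(|A|v)$. Configurations of diameter above $D$ contribute $O(|A|D^{-q})$, by (2.1). For the rest, note that $\gamma^P_{2j}$ is a sum, over patterns of coinciding arguments, of measures with bounded densities. These contribute $O(|A|vD^{2jd})$. For $j\ge3$, take $D$ to be an arbitrarily small power of $n$.

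For $j=2$, the patterns in which the two pairs coincide contribute $O(|A|v)$, and the others contribute $O(|A|v^2D^d)$. Take $D=v^{-2/(3d)}$ and $q=2d$. ∎

When $v\to0$, the last step identifies the variance. In the terms with $b=2$, distinct pairs contribute $O(nv^2)$, because $\xi$ is bounded and integrable. The terms containing $m$ have an extra factor $O(v)$ and are split at the same $D$. Thus

$$s^2=\frac2{\lambda^2}\iint_{W^2}\phi(x-y)^2g(x-y)\,dx\,dy+O(nv^{4/3}).\tag{2.2}$$

This uses only bounds on the product densities and the first part of (2.1), with $k\le4$ and $q=2d$.

Now let $\bar\delta=\delta(W)/n=O_p(n^{-1/2})$ and $a(x)=\int_W\phi(x-y)\,dy\le v$. Then

$$RR\,\hat\xi=(1+\bar\delta)^{-2}\Big\{T-2\bar\delta\int_Wa\,d\delta+\bar\delta^2RR\Big\}.$$

The last two terms in braces are $O_p(v)$, and $v=o(\sqrt{nv})$. Also $T=nm+O_p(\sqrt{nv})$. Hence, along a local sequence,

$$RR\,\{\hat\xi-\bar\xi(Q_n)\}=Z+o_p(\sqrt{nv}).\tag{2.3}$$

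Each integral in $\mathsf{Var}(Z)$ changes by $o(nv_-v_+)=o(nv)$ when $P$ is replaced by $Q_n$. By (C3),

$$\frac{v_+^2}{nv}\le n^{-c}.\tag{2.4}$$

So Lemma 1 gives $|\mathrm{cum}_j(Z/s)|\lesssim n^{-c(j/2-1)}\to0$ for $j\ge3$. We have proved the following.

**Theorem 1.** *Under (C1)–(C3), $\{\hat\xi-\bar\xi(Q_n)\}/\sigma$ converges in distribution to $\mathcal N(0,1)$ along every local sequence $Q_n$.*

## 3. Efficiency for the Binned 2PCF

### 3.1. A least favorable family

By (C1), (2.1) and a diagonal argument, choose $L=n^{o(1)}$, $L\to\infty$, so that each $\Delta_k(P^L,P)$ is negligible, as is the total variation distance between $P^L$ and $P$ on $W$. In this section $\delta$ and $\mathsf E$ refer to $P^L$.

**Blocks.** Fix an integer $J$. Take an independent Poisson process of centers $z_j$, and set

$$B_j=\{x:\ |x-z_j|\le\ell,\ \ |x-z_i|>|x-z_j|+3L\ \text{ for all } i\ne j\}.$$

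Points of different blocks are more than $3L$ apart, so the patterns in the blocks are independent given the centers. Take the intensity of the centers to be a small multiple of $L^{-d}$, and then $\ell\ge3L$ to be a large multiple of $L$. In this way each location is covered with probability at least $1-1/J$. Give the blocks independent uniform colors in $\{1,\dots,J\}$. Let $\mathcal G$ denote the colored blocks.

**Scores.** Given $\mathcal G$, put

$$U_{ij}=2\iint_{B_i\times B_j}\phi\,d\delta\,d\delta\quad(i\ne j),$$

and let $U_{jj}$ be $\iint_{B_j^2}\phi\,d\delta\,d\delta-2m\delta(B_j)$ minus its mean. Let $\mathsf E_j$ denote integration over the pattern in $B_j$ alone. Then $\mathsf E_jU_{ij}=0$ for all $i$. Define

$$\psi_j=U_{jj}+\sum_{i\text{ of lower color than }j}U_{ij},\qquad 
\tilde\psi_j=\psi_j1\{|\psi_j|\le\beta\}-\mathsf E_j\big[\psi_j1\{|\psi_j|\le\beta\}\big],$$

where $\beta=n^{c/4}v_+$. For $t$ in a bounded set let $\theta=t/s$. By (2.4), $|\theta\tilde\psi_j|\le Cn^{-c/4}$.

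**The alternatives.** Call $i$ a parent of $j$ if it has lower color and the distance between the blocks is at most the support radius $r_\phi$ of $\phi$. For a bounded set $A$, let $\mathcal S$ be a finite set of blocks that contains those within distance $L$ of $A$ and is closed under taking parents. Define the law of the pattern in $A$ by weighting $P^L$ with

$$\Lambda=\prod_{j\in\mathcal S}(1+\theta\tilde\psi_j).\tag{3.1}$$

If $\mathcal S$ is enlarged, the added factors integrate to one, in decreasing order of color. So these laws are consistent and define a point process on $\mathbb R^d$. Let $Q_t$ be its law averaged over $\mathcal G$. The construction commutes with rigid motions, so $Q_t$ is stationary and isotropic. It is $CJ(r_\phi+\ell)$-dependent.

We need one more moment bound. Let $\nu=|\delta|$, or the sum of finitely many independent copies of $|\delta|$. Put $\phi_*=\phi+v_-1\{|u|\le2\ell\}$. Since $\nu$ dominates Lebesgue measure,

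$$|U_{ij}|\le2\iint_{B_i\times B_j}\phi_*\,d\nu\,d\nu\quad(i\ne j),\qquad |U_{jj}|\le C\int_{B_j}\int_{|y-x|\le2\ell}\phi_*(x-y)\,\nu(dy)\nu(dx).\tag{3.2}$$

**Lemma 2.** *Consider a fixed connected multigraph on $x_1,\dots,x_p$. It has short edges, of weight $1\{|x-y|\le C\ell\}$, and at least one long edge, of weight $\phi_*(x-y)$. If deleting the long edges leaves $b$ components, then*

$$\mathsf E\int1_A(x_1)\prod(\text{weights})\,d\nu^{\otimes p}\lesssim|A|\,v_-v_+^{\,b-1}.$$

*Proof.* The product densities are bounded, so it suffices to integrate against Lebesgue measure after identifying some vertices. Identification does not increase $b$. All weights are bounded, a short edge has integral $\lesssim1$, and a long edge has integral $\lesssim v$.

If $v\ge1$, use a spanning tree with at most $b-1$ long edges. If $v<1$, pick a long edge. Either its endpoints have been identified, giving the factor $\phi_*(0)=v$, or it belongs to some spanning tree. ∎

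Suppose that the factors in (3.1) are applied for all colors up to some level. The pattern in a bounded number of blocks and unit cubes then has a bounded density with respect to $P^L$. Indeed, bound by $2$ the factors of those blocks and of the blocks within $L$ of the cubes, and integrate out the others in decreasing order of color.

Expanding $|\psi_j|^p$ and using (3.2) and Lemma 2 therefore gives $\|\psi_j\|_p\lesssim v_+$ for every $p$, under each such law. By Markov's inequality,

$$\|\tilde\psi_j-\psi_j\|_p\ \text{ is negligible for every } p,\tag{3.3}$$

uniformly in $\mathcal G$ and $j$. The Supplementary Materials below derive from this that

$$\Delta_k(Q_t,P)\lesssim\sqrt{v/n}\le n^{-c/2}v_-\qquad\text{for every }k.\tag{3.4}$$

Thus $Q_t$ is a local sequence.

### 3.2. The likelihood ratio

Take $A=W$ and the smallest possible $\mathcal S$. Its blocks lie in a region of volume $O(n)$. Call a block *inner* if it is within distance $L$ of $W$. When $r_\phi$ is comparable to the diameter of $W$, the other blocks contribute a nonvanishing part of $\log\Lambda$, and they have to be integrated out. We do so by showing that the order of the blocks does not matter.

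Given any total order on $\mathcal S$, redefine $\psi_j$ by summing over the earlier blocks of a different color, and define $\tilde\psi_j$ and $\Lambda$ as before. The sum $Y=\sum_j\psi_j$ does not depend on the order. Neither does $V=\mathsf{Var}(Y\mid\mathcal G)=\sum_j\mathsf E(\psi_j^2\mid\mathcal G)$.

**Lemma 3.** *Under $P^L$, uniformly in $\mathcal G$, in the order, and in bounded $t$,*

$$\log\Lambda=\theta Y-\tfrac12\theta^2V+o_p(1).$$

*The products $\Lambda$ for any two orders differ by $o(1)$ in $L^1$. Both statements also hold with $\mathcal S$ replaced by a subset.*

*Proof.* Condition on an arbitrary sequence of values of $\mathcal G$. Expand $\mathsf{Var}(\sum_j\psi_j^2)$ into terms $\mathsf{Cov}(U_{ij}U_{i'j},U_{kl}U_{k'l})$. Such a term vanishes if the two products share no block. It also vanishes if some block occurs only once among the eight indices. The remaining terms form connected graphs on at most four blocks. Apply Lemma 2, using two independent copies for a product of expectations. This gives

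$$\mathsf{Var}\Big(\theta^2\sum_j\psi_j^2\Big)\lesssim\theta^4nv_-v_+^3\le Cn^{-c}.$$

Lemma 1 gives $\theta^2V=O(1)$. The expansion of $\log\Lambda$ now follows from (3.3) and $\max_j|\theta\tilde\psi_j|\to0$.

By Lemma 1, the cumulants of $\theta Y$ of order at least three tend to zero. Along any subsequence on which $\theta^2V$ converges, $\Lambda$ therefore has a lognormal limit with mean one. Since $\Lambda\ge0$ and $\mathsf E\Lambda=1$, it is uniformly integrable. Two such products differ by $o_p(1)$, and hence by $o(1)$ in $L^1$. ∎

Now put the inner blocks first. The factors of the other blocks integrate to one in reverse order, since those blocks are more than $L$ from $W$. Up to $o(1)$ in total variation, the law of the data under $Q_t$ is thus obtained by weighting $P^L$ with the product $\Lambda^{\rm in}$ over inner blocks.

Compare the corresponding sum $Y^{\rm in}$ with $Z$. There are two differences.

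First, $Y^{\rm in}$ includes points outside $W$, and pairs containing such a point. These points lie in a boundary layer of volume $o(n)$, so by Lemma 1 their contribution has variance $o(nv)$.

Second, $Y^{\rm in}$ omits uncovered points, pairs containing such a point, and pairs in distinct blocks of equal color. Each point or pair is omitted with probability at most $3/J$. Averaging the absolute expansion of Lemma 1 over $\mathcal G$ gives

$$\mathsf E(Y^{\rm in}-Z)^2\le\{C/J+o(1)\}\,nv,$$

where $C$ does not depend on $J$.

Let $J\to\infty$ so slowly that Lemma 3 and the bounds involving $\lesssim$ remain valid. Then $\log\Lambda^{\rm in}=tZ/s-t^2/2+o_p(1)$. As before, $\Lambda^{\rm in}$ is uniformly integrable. It is therefore $o(1)$ in $L^1$ from $\exp(tZ/s-t^2/2)$ truncated at a slowly increasing level, which is a function of the data. Replacing $P^L$ by $P$ has a negligible effect. We obtain local asymptotic normality: under $P$,

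$$\log\frac{dQ_t|_W}{dP|_W}=t\,\frac Zs-\frac{t^2}2+o_p(1).\tag{3.5}$$

### 3.3. The efficiency bound

By (2.3), (3.5) and Le Cam's third lemma, $\{\hat\xi-\bar\xi(P)\}/\sigma$ tends to $\mathcal N(t,1)$ under $Q_t$. By (3.4) and Theorem 1, $\{\hat\xi-\bar\xi(Q_t)\}/\sigma$ tends to $\mathcal N(0,1)$. Therefore

$$\{\bar\xi(Q_t)-\bar\xi(P)\}/\sigma\to t .$$

Estimating $\bar\xi$ along this family is thus asymptotically the problem of estimating $t$ from one $\mathcal N(t,1)$ observation. The local asymptotic minimax and convolution theorems (van der Vaart and Wellner (1996), Theorems 3.11.5 and 3.11.2) give parts (a) and (c) below. Part (b) follows from Theorem 1, since a failure of uniformity would produce a local sequence that violates it.

Let $\mathcal Q_n(\eta)$ be the set of stationary isotropic laws with $\Delta_k(Q,P)\le\eta v_-$ for all $k\le1/\eta$. Let $\mathcal L\ge0$ be a continuous, even loss function that is nondecreasing on $[0,\infty)$, and let $G$ be standard normal.

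**Theorem 2.** *Assume (C1)–(C3).*

*(a) For every $\eta>0$ and every sequence of estimators $\tilde\xi$ based on the pattern in $W$,*

$$\liminf_{n\to\infty}\ \sup_{Q\in\mathcal Q_n(\eta)}\mathsf E_Q\,\mathcal L\Big(\frac{\tilde\xi-\bar\xi(Q)}\sigma\Big)\ge\mathsf E\,\mathcal L(G).$$

*(b) For bounded $\mathcal L$, the Landy–Szalay estimator attains this bound:*

$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \sup_{Q\in\mathcal Q_n(\eta)}\mathsf E_Q\,\mathcal L\Big(\frac{\hat\xi-\bar\xi(Q)}\sigma\Big)=\mathsf E\,\mathcal L(G).$$

*(c) If $\{\tilde\xi-\bar\xi(Q_n)\}/\sigma$ has the same limit law along all local sequences, then it is the law of $G$ plus an independent variable.*

## 4. Application to Bandwidth Selection

We now estimate $\xi(r_0)$ at a fixed $r_0>0$, where smoothing bias matters. Let $I=[r_0/2,3r_0/2]$ and $M>0$, and consider the curvature bound

$$|\xi(r)-\xi(r_0)-\xi'(r_0)(r-r_0)|\le\tfrac12M(r-r_0)^2,\qquad r\in I.\tag{4.1}$$

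Suppose that $P$ satisfies (C1) and (4.1), that $g(r_0)>0$, and that the 2PCF of $P^L$ tends to $\xi$ uniformly on $I$. The last requirement holds in all the examples of Section 2.

Fix a sufficiently large $B$. Let $\mathcal M(\eta)$ consist of the stationary isotropic laws $Q$ such that:

- (4.1) holds, $\Delta_4(Q,P)\le\eta$, and $|\xi_Q(r_0)-\xi(r_0)|\le\eta$;
- for $k\le4$ and $D\ge1$, $\rho^{(k)}\le B$ and $\|\gamma_k1\{\text{diameter}>D\}\|\le BD^{-2d}$.

Define $|W_r|$ by $RR=\int\phi(r)|W_r|\,dr$, and set

$$\tau^2=\frac{2g(r_0)}{\lambda^2|W_{r_0}|},\qquad h_*=\Big(\frac{15\tau^2}{M^2}\Big)^{1/5},\qquad A_*=\frac{3\tau^2}{4h_*}.$$

We measure an estimator by its normalized squared error, truncated at any fixed level $A\ge20$:

$$\mathcal R(\tilde\xi)=\lim_{\eta\to0}\limsup_{n\to\infty}\sup_{Q\in\mathcal M(\eta)}\mathsf E_Q\min\Big[\frac{\{\tilde\xi-\xi_Q(r_0)\}^2}{A_*},\,A\Big].$$

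**Upper bounds.** Let $K$ be a bounded symmetric probability density on $[-1,1]$. Take $\phi(r)$ proportional to $K\{(r-r_0)/h\}/|W_r|$, so that $\bar\xi$ is an ordinary kernel average. Equations (2.2) and (2.3) hold uniformly on $\mathcal M(\eta)$. As $\eta\to0$, the AMSE is therefore at most

$$\Big(\frac{Mh^2}2\int x^2K\Big)^2+\frac{\tau^2}h\int K^2 .$$

For the Epanechnikov kernel with $h=h_*$, this equals $A_*$. For the boxcar kernel with $h^5=9\tau^2/(2M^2)$, it equals $(5/6)(10/3)^{1/5}A_*<1.061A_*$. The variance here is proportional to $g(r_0)$, whereas the weak-clustering approximation used by Jang and Loh (2017) has $g(r_0)^2$.

**Lower bound.** Apply Section 3 with $h=h_*$, $\phi(r)=\{1-(r-r_0)^2/h^2\}_+$ and $|t|\le2$. By (2.2), condition (C3) holds and $2g(r_0)/(\lambda^2s)\sim Mh^2/4$. Let $\lambda_t$ and $\xi_t$ be the intensity and 2PCF of $Q_t$. The Supplementary Materials show that $\lambda_t^2\xi_t\to\lambda^2\xi$ uniformly on $I$, and that

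$$\big\|\lambda_t^2\xi_t-\lambda_0^2\xi_0-2\theta g(r_0)\phi\big\|_{L^2(I)}=o(n^{-1/2}).\tag{4.2}$$

We must correct $Q_t$ so that it satisfies (4.1) exactly. Form $f_0$ from $\xi$ by clipping its Taylor remainder at $\pm M\{(r-r_0)^2-h^2\}_+/2$. Then $f_t=f_0+tMh^2\phi/4$ satisfies (4.1) and tends uniformly to $\xi$.

Superpose on $Q_t$ an independent Poisson process of two-point clusters, with second factorial cumulant density

$$w_t(u)=\{\lambda^2(f_t+\eta)-\lambda_t^2\xi_t\}(|u|)\,1\{|u|\in I\}.$$

This is possible because $w_t=\lambda^2\eta+o(1)$ on its support. Add independent Poisson points to bring the total intensity to $\lambda'=\lambda+2\lambda^2\eta\,|\{u:|u|\in I\}|$.

The resulting 2PCF on $I$ is exactly $(\lambda/\lambda')^2(f_t+\eta)$. The process lies in $\mathcal M(C\eta)$ for large $n$. For the cumulant tails, this follows from (2.1), (3.4), and the fact that $Q_t$ now has range of dependence $n^{o(1)}$.

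By (4.2), $\|w_t-w_0\|_2=o(n^{-1/2})$. By (3.4), $\lambda_t-\lambda_0=o(n^{-1/2})$. The added clusters and points that meet $W$ form Poisson processes, whose squared Hellinger distance between parameters $t$ and $0$ is at most

$$C_\eta\,n\{\|w_t-w_0\|_2^2+(\lambda_t-\lambda_0)^2\}\to0 .$$

So even if the added points are labeled, the limit experiment is $\mathcal N(t,1)$ with $|t|\le2$.

The linear minimax risk in that experiment is $4/5$. For a bounded normal mean, the linear minimax risk is at most $1.25$ times the minimax risk (Donoho, Liu and MacGibbon (1990)). The minimax risk is therefore at least $0.64$. One unit of $t$ corresponds to $(\lambda/\lambda')^2Mh^2/4$, and $(Mh^2/4)^2=1.25A_*$. Projecting an estimate onto the parameter interval keeps its normalized squared error at most $20$, so the truncation has no effect. Letting $\eta\to0$ gives the following.

**Theorem 3.** *Under (C2) and the assumptions of this section, every estimator has $\mathcal R\ge0.8$. With the weights and bandwidths above, the Landy–Szalay estimator has $\mathcal R\le1$ for the Epanechnikov kernel and $\mathcal R\le1.061$ for the boxcar kernel.*

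In root mean squared error, these versions are within 12% and 16% of the best possible.

## 5. Unequal Sampling Rates

Surveys often combine fields that are sampled at different rates. The usual practice is to reweight the pair counts, following Feldman, Kaiser and Peacock (1994). We show that this does not restore efficiency.

Let $P$ satisfy (C1), with $\lambda$ known. Observe two independent copies in a cube $W$ of volume $n$, thinned independently with known retention probabilities $0<p_1<p_2<1$. Write $N_i$ for the thinned patterns and $\delta_i=N_i/(\lambda p_i)-dx$. Let $\phi$ be a boxcar bin with $h$ fixed, $r\to\infty$ and $r=o(n^{1/d})$, so that $v\to\infty$. The target is $\int\phi\xi$.

For random measures $\mu$ and $\mu'$, put

$$[f;\mu,\mu']=\iint_{W^2}\frac{f(y-x)}{|W\cap(W+y-x)|}\,\mu(dx)\mu'(dy).$$

All functions $f$ below are uniformly bounded and supported within a bounded distance of the sphere $|u|=r$. A *pair estimator* is $\sum_i[f_i;\delta_i,\delta_i]$, where the $f_i$ are even and $f_1+f_2=\phi$. It is unbiased, and its weights may vary with the field and the separation.

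**The best pair estimator.** Write $\mathcal Ff(k)=\int e^{ik\cdot u}f(u)\,du$. The spectrum of $\delta_i$ is $S_i=\mathcal F\xi+1/(\lambda p_i)$. It is bounded and continuous, and it is bounded away from zero because $\mathcal F\xi\ge-1/\lambda$.

Suppose that $\mu$ is centered and jointly stationary with $\delta_i$, with summable joint cumulants and cross-spectrum $\Gamma$. In the expansion used for Lemma 1, the term with one class is now of smaller order. The two remaining terms give, for even $f'$,

$$n\,\mathsf{Cov}\big([f;\mu,\delta_i],[f';\delta_i,\delta_i]\big)=\frac2{(2\pi)^d}\int\overline{\mathcal Ff}\,\mathcal Ff'\,\Gamma S_i\,dk+o(v).\tag{5.1}$$

The probability density $|\mathcal F\phi|^2/\{(2\pi)^dv\}$ has characteristic function $\phi*\phi/v$. This tends to $\mathsf E\{1-|u\cdot\omega|/(2h)\}_+$, where $\omega$ is a uniform direction. So the density converges weakly to the law $\Pi$ of $X\omega$, where $X$ is independent of $\omega$ and has density $\sin^2(hx)/(\pi hx^2)$. In particular, $\Pi$ has full support.

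Minimize $\sum_i|\mathcal Ff_i|^2S_i^2$ pointwise, subject to $f_1+f_2=\phi$. By (5.1), every pair estimator satisfies

$$\liminf\frac n{2v}\mathsf{Var}\ \ge\ V_0=\int H\,d\Pi,\qquad H=(S_1^{-2}+S_2^{-2})^{-1}.$$

The bound is approached by $f_1=\phi*a$, where $a$ is smooth, even and compactly supported, and $\mathcal Fa$ is close to $H/S_1^2$ in $L^2(\Pi)$.

**A correction using triples.** For a bounded, compactly supported $w$, let $\mu_i$ place mass $(\lambda p_i)^{-2}\sum_{y\in N_i,\,y\ne x}w(y-x)$ at each $x\in N_i$, and subtract its mean under $P$. That mean does not depend on $i$. The joint cumulants of $\mu_i$ and $\delta_i$ are summable, by (2.1) and the Leonov–Shiryaev formula. For a smooth, compactly supported $b$, set

$$\Xi=[\phi*b;\mu_1,\delta_1]-[\phi*b;\mu_2,\delta_2].$$

For large $r$, only distinct points enter each product, so the thinning probabilities cancel in expectation. Hence $\Xi$ has mean zero under every stationary process with finite third moments. Its variance under $P$ is $O(v/n)$.

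The cross-spectrum of $\mu_i$ and $\delta_i$ is $\Gamma_i=\alpha_1+\alpha_2/(\lambda p_i)$, where, with $g_3=\rho^{(3)}/\lambda^3$,

$$\alpha_1(k)=\iint w(u)\{g_3(0,u,z)-g(u)\}e^{ik\cdot z}\,dz\,du,\qquad \alpha_2(k)=\int w(u)g(u)(1+e^{ik\cdot u})\,du .$$

By (5.1), as the pair weights approach the optimal ones, the limit of $n/(2v)$ times the covariance of $\Xi$ with the pair estimator approaches

$$\int\overline{\mathcal Fb}\;H\Big(\frac{\Gamma_1}{S_1}-\frac{\Gamma_2}{S_2}\Big)d\Pi .\tag{5.2}$$

Now $\Gamma_1S_2-\Gamma_2S_1$ is a nonzero multiple of $\alpha_1-\alpha_2\mathcal F\xi$. So if (5.2) vanishes for all $b$ and $w$, then

$$g_3(0,u,z)=g(u)\{1+\xi(z)+\xi(z-u)\}\quad\text{almost everywhere}.$$

The left side is symmetric in $u$ and $z$. Exchanging them and subtracting gives

$$\xi(y)\{\xi(u)-\xi(u+y)\}=0\quad\text{for almost all }(u,y).$$

If $\xi$ is not almost everywhere zero, it then has a nonzero period. That is impossible for a nonzero integrable function.

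We can therefore choose $w$ and $b$ so that (5.2) is negative. Adding $\epsilon\Xi$ lowers the normalized variance by a term of order $\epsilon$ and raises it by $O(\epsilon^2)$. Choose $\epsilon$ small, and then choose the pair weights close enough to optimal. This proves the following.

**Theorem 4.** *In the setting of this section, suppose that $\xi$ is not almost everywhere zero. Every pair estimator has $\liminf n\mathsf{Var}_P/(2v)\ge V_0$. There is an estimator based on pair and triple counts with $\limsup n\mathsf{Var}_P/(2v)<V_0$. For large $n$, it is unbiased under every stationary process with intensity $\lambda$ and finite third moments.*

Like the optimal pair weights, the weights of this estimator are tuned to $P$.

## 6. Conclusion

For the processes, windows and bins considered here, the amount by which the variance of the Landy–Szalay estimator exceeds its Poisson value cannot be removed. In a uniformly sampled window, neither higher-order statistics nor other edge corrections lower the local minimax risk. At a fixed separation, a well-chosen bandwidth recovers nearly all the attainable accuracy. With two sampling rates, any nonzero correlation makes triple counts useful in distant bins.

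The results are asymptotic and nonparametric, so they leave room for gains in finite samples or within a parametric model. They do not cover nonintegrable power laws, unbounded product densities, or bins of volume comparable to that of the window. We have not found the efficient estimator under unequal sampling.

## Supplementary Materials

### S1. Derivation of (3.4)

Fix $J$, $k$, and unit cubes $C_1,\dots,C_k$. Call a block *near* if it is within distance $L$ of one of the cubes. There is at most one near block for each cube.

An *arrow* $j\to i$ is a pair of blocks with $i=j$ or with $i$ of lower color than $j$. A *forest* $F$ is a set of arrows with distinct tails, in which each tail is near or is the head of an arrow from another block. A forest has at most $kJ$ arrows. Let $U_F$ be the product of their variables $U_{ij}$.

If $H$ depends only on the pattern in the cubes and has bounded moments of all orders, then

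$$\mathsf E_{Q_t}H=\mathsf E\sum_F\theta^{|F|}HU_F+\text{a negligible term}.\tag{S.1}$$

To prove this, treat the colors in decreasing order. At each stage we have a sum of terms $HU_F$, multiplied by the factors of (3.1) not yet treated. In each term, the factors of the current color whose blocks are neither near nor heads integrate to one. In the boundedly many others, replace $\tilde\psi_j$ by $\psi_j$ and expand. The number of terms is polynomial in $n$. The total error is therefore negligible, by (3.3) and Hölder's inequality.

To pass from moments to cumulants, take $k$ independent copies of the whole system, including $\mathcal G$. Let $\zeta=e^{2\pi i/k}$ and $\tilde N=\sum_{a=1}^k\zeta^aN^{(a)}$. The formula of Good (1975) states that $\gamma_k=k^{-1}\mathsf E\,\tilde N^{\otimes k}$. Apply (S.1) to the combined system, with

$$H=k^{-1}\int_{C_1\times\dots\times C_k}f\,d\tilde N^{\otimes k},\qquad|f|\le1 .$$

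Arrows join blocks of the same copy. The empty forest gives the cumulant of $P^L$.

Regard the cubes, and the centers occurring in $F$, as objects. Link two objects if an arrow joins them or if they are within distance $7\ell$. Every component then contains a cube.

We claim that the disconnected terms sum to zero. Use the Mecke formula to write the sum over centers as an integral over their positions, and fix these positions. The integrand depends only on the patterns and centers within $3\ell$ of the objects. These neighborhoods are more than $L$ apart for different components, and so are independent.

Suppose that the component of $C_1$ contains $l<k$ of the cubes. Shift the copy labels cyclically in its neighborhood, including the labels of the inserted centers. This preserves the joint law and $U_F$, and multiplies $H$ by $\zeta^{l}\ne1$. The expectation, summed over labels, must therefore vanish.

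Now fix $C_1$, and consider connected terms with $p\ge1$ arrows. Sum their absolute values over $F$ and over lattice cubes $C_2,\dots,C_k$. The blocks of each copy are disjoint, so (3.2) bounds the sum by finitely many integrals of the form in Lemma 2. They have $p$ long edges, and so $b\le p+1$. Their contribution is

$$\lesssim v_-(|\theta|v_+)^p\lesssim\sqrt{v/n},$$

by (2.4). Both $Q_t$ and $P^L$ have range of dependence $O(n^{1/d})$. Only polynomially many tuples of cubes therefore matter, and the errors in (S.1) remain negligible after summation. Since $\Delta_k(P^L,P)$ is negligible, (3.4) follows. ∎

### S2. Derivation of (4.2)

Here $v$ is of order $h\to0$. Let $x$ and $y$ have distance in $I$. At most one block is within $L$ of small neighborhoods of these points. Its factor in (3.1) is $1+O(n^{-c/4})$, and the other factors can then be integrated out. So the second product densities of $Q_t$ and $P^L$ differ by $o(1)$, uniformly on $I$. This gives the asserted uniform convergence.

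Apply (S.1) to the second moment measure, and consider its density at $(x,y)$. One contribution arises when $F$ is a single arrow $j\to j$ and the pair counted in $U_{jj}$ is $\{x,y\}$ itself. It equals

$$2\theta\lambda_0^{-2}\,\phi(x-y)\,\rho^{(2)}_{P^L}(x-y)\,\Pr(x\text{ and }y\text{ lie in one block}).$$

The probability is at least $1-2/J$, and $\|\theta\phi\|_2=O(n^{-1/2})$. This contribution is therefore $2\theta g(r_0)\phi+o(n^{-1/2})$ in $L^2(I)$.

Arrows have distinct tails, and different blocks are more than $3L$ apart. So every other contribution from a nonempty forest has either an explicit factor $v$ or a long edge with an endpoint different from $x$ and $y$. The proof of Lemma 2, with $x$ and $y$ held fixed, bounds their sum by $n^{o(1)}|\theta|v=o(n^{-1/2})$.

The remainder in (S.1) has a bounded density and negligible total variation, so it is negligible in $L^2(I)$. Finally, $\lambda_t-\lambda_0=o(n^{-1/2})$ by (3.4). This proves (4.2). ∎
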